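# DESIGN-BY-DESIGN OPTIMAL TWO-SAMPLE INFERENCE FOR SPARSE HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motivated by the detection of gene–environment interactions, we ask how well two sparse regressions can be compared using the covariates that were actually observed. We prove that, for every design with standardized columns, $k$-sparse coefficient vectors can mask any dense vector of $\ell_1$ norm $k/(6\sqrt{n\log k})$ in Gaussian noise. Under the usual compatibility condition, it follows that explicit convex programs determine the two-sample power envelope and the minimax error of every linear contrast, up to a factor $O(\log p)$ in one radius. De-biased Lasso procedures are therefore nearly optimal for each individual design and contrast, in one sample or two. The logarithm cannot be removed from these formulas. We also show that, up to logarithms, no design with $p\gg n$ escapes the square-root sparsity condition for root-$n$ inference on most coordinates. For Gaussian designs we find the exact order of the conditional detection boundary.

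**Key words and phrases:** Composite null hypothesis, de-biased Lasso, fixed design, minimax lower bound, multiple testing, sparsity, two-sample tests.

## 1. Introduction

Whether the effect of a genetic variant depends on an exposure such as smoking is a basic question in the study of complex diseases. For a binary exposure it becomes a comparison of two regressions,

$$Y_d=X_d\beta_d+\epsilon_d,\qquad d=1,2,\tag{1.1}$$

where $X_d$ is an $n_d\times p$ matrix and $\beta_d$ is sparse. Let $n=n_1+n_2$, let $k$ be the sparsity, and write $\delta=\beta_1-\beta_2$. The two tasks are the global test

$$H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0,\tag{1.2}$$

and the simultaneous tests

$$H_{0,j}:\delta_j=0\quad\text{versus}\quad H_{1,j}:\delta_j\neq0,\qquad j=1,\dots,p.\tag{1.3}$$

Xia, Cai and Cai (2018) constructed bias-corrected tests for both problems. When their conditions are verified with the usual Lasso bounds, they force $k=o(\sqrt n)$. The same restriction appears for the de-biased Lasso (Zhang and Zhang (2014); van de Geer et al. (2014); Javanmard and Montanari (2014)). Xia, Cai and Cai stress that the two-sample null is composite. Their lower bound, however, uses uncorrelated covariates and no main effects, so it does not measure what the composite null costs.

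An investigator has one genotype matrix and needs to know what can be detected with it. Is de-biasing the best method for that matrix? Can a favorable matrix, or a better method, escape the restriction on $k$?

Existing theory answers related questions. For convex parameter sets, such as $\ell_1$ balls, a two-point bound is sharp for every design (Donoho (1994); Armstrong, Kolesár and Kwon (2020)). For a union of $M$ convex sets it can be off by $\sqrt{\log M}$ (Cai and Low (2004); Juditsky and Nemirovski (2020)). For sparse vectors this leaves a gap of $\sqrt{k\log p}$. Sharp rates are known in special cases, such as the sum of sparse normal means (Collier, Comminges and Tsybakov (2017)).

For Gaussian designs with unknown covariance, Ren et al. (2015) and Cai and Guo (2017) showed that an error of order $k\log p/n$ is unavoidable, under conditions that keep $k$ below $\sqrt p$. Xie and Huang (2026) treat general contrasts in that model. These arguments put a prior on the design covariance. They show that hard designs exist, but give no bound for a prescribed one. Among two-sample results, Charbonnier, Verzelen and Villers (2015) study sparse coefficients, and Gao and Wang (2022) study unrestricted main effects when $p<n$.

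We answer both questions, conditionally on the design.

(a) *Sparsity behaves like a convex constraint.* For every design, random $k$-sparse vectors can mask any vector in an $\ell_1$ ball of radius $k/(6\sqrt{n\log k})$ (Theorem 1). This radius is within $O(\log p)$ of the standard $\ell_1$ error bound for the Lasso.

(b) *De-biasing is nearly optimal design by design.* Under the compatibility condition, convex programs give the power envelope and the minimax error of every linear contrast (Theorems 3 and 5). The gap $\sqrt{k\log p}$ becomes $O(\log p)$. No sparse precision matrix is needed, and $k$ may exceed $\sqrt n$ and $\sqrt p$.

(c) *The square-root barrier is universal.* For every design, all but $2n_1$ of the differences $\delta_j$ have minimax error at least a constant times $k/\sqrt{nn_1\log k}$ (Corollary 2). Corollary 1 is the counterpart for the global test.

The lower bounds are the new part. The upper bounds use the familiar correction of the Lasso by optimized weights (Javanmard and Montanari (2014); Athey, Imbens and Wager (2018)). The proof of Theorem 1 combines Maurey's random sparsification (Pisier (1981)), moment matching (Lepski, Nemirovski and Spokoiny (1999); Cai and Low (2011)) and a Lindeberg-type interpolation. Its closest precursors are the lower bounds of Cai and Jin (2010) and Kotekal and Gao (2024), who mask a common shift of independent normal observations by sparse contamination. A general design has no such product structure.

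Conditioning matters. If error rates are averaged over a random design whose covariances are known, or known to be equal, weaker sparsity can suffice (Cai and Guo (2017); Zhu and Bradic (2016)). Our bounds concern guarantees that hold for the observed covariates.

Section 2 introduces the statistics and the masking theorem. Sections 3 and 4 treat global and multiple testing. Section 5 examines the logarithmic factor, and Section 6 covers general exposures. The proofs are in Section 7.

## 2. Methodology

### 2.1. Notation and definitions

We write $|\cdot|_q$ for the $\ell_q$ norm, $|\cdot|_0$ for the number of nonzero entries, $e_j$ for a coordinate vector and $\mathrm{TV}$ for total variation distance. With $\Phi$ the standard normal distribution function, put

$$\mathcal P(\alpha,x)=\Phi\{\Phi^{-1}(\alpha)+x\},$$

and $\mathcal P(\alpha,x)=1$ for $\alpha\ge1$. By the Neyman–Pearson lemma, this is the largest power at level $\alpha$ for testing two normal distributions with identity covariance whose means are $x$ apart.

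The designs are fixed and the errors are independent $N(0,1)$. Known unequal variances reduce to this case by rescaling, and intercepts are removed by projection. Define

$$X=\begin{pmatrix}X_1\\X_2\end{pmatrix},\qquad Z=\begin{pmatrix}X_1\\0\end{pmatrix},\qquad D=\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix},\qquad \beta=\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix}.$$

The stacked response is then $Y=X\beta_2+Z\delta+\epsilon=D\beta+\epsilon$. Covariates are scaled so that every column of $X$ has norm at most $\sqrt n$. Throughout, $12\le k\le p$, $p\ge100$, and

$$\Theta_k=\{\beta:|\beta_1|_0\le k,\ |\beta_2|_0\le k\}.$$

The procedures use the compatibility condition (Bühlmann and van de Geer (2011)), with a constant $0<\phi\le1$. For $d=1,2$ it reads as follows.

**(C$d$)** $\ |X_dh|_2^2\ge n\phi^2|h_S|_1^2/k$ whenever $|S|\le k$ and $|h_{S^c}|_1\le3|h_S|_1$.

The impossibility results in Sections 2–4 need no such condition. Define the radii

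$$r_-=\frac{k}{6\sqrt{n\log k}},\qquad r_+=\frac{96k}{\phi^2}\sqrt{\frac{\log p}{n}},\qquad \Lambda=\frac{r_+}{r_-}=\frac{576}{\phi^2}\sqrt{\log p\,\log k}.$$

For $\delta\in\mathbb R^p$, a loading $\xi\in\mathbb R^{2p}$ and $r>0$, let

$$\Delta(\delta,r)=\min_{|h|_1\le r}|Z\delta-Xh|_2=\max_{|z|_2\le1}\{z^\top Z\delta-r|X^\top z|_\infty\},\tag{2.1}$$

$$\omega(\xi,r)=\max_{|Dh|_2\le1,\ |h|_1\le r}\xi^\top h=\min_{z\in\mathbb R^n}\{|z|_2+r|D^\top z-\xi|_\infty\}.\tag{2.2}$$

The second equalities follow from the minimax theorem, applied to $z^\top(Z\delta-Xh)$ and to $\xi^\top h-z^\top Dh+|z|_2$. Both quantities are values of second-order cone programs.

### 2.2. Test statistics

Let $\hat\beta_d$ minimize $\frac12|Y_d-X_db|_2^2+4\sqrt{n\log p}\,|b|_1$ over $b$, and let $\hat\beta$ stack the two estimates. For weights $z\in\mathbb R^n$, define

$$T(z)=z^\top(Y-X\hat\beta_2),\qquad \hat\theta(\xi,z)=\xi^\top\hat\beta+z^\top(Y-D\hat\beta).$$

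Let $E_d$ be the event $|\hat\beta_d-\beta_d|_1\le r_+/2$. By Lemma 3, it has probability at least $1-2/p$ if (C$d$) holds and $|\beta_d|_0\le k$. Hölder's inequality gives, for all $z$ and $\xi$,

$$|T(z)-z^\top Z\delta-z^\top\epsilon|\le\tfrac12r_+|X^\top z|_\infty\quad\text{on }E_2,\tag{2.3}$$

$$|\hat\theta(\xi,z)-\xi^\top\beta-z^\top\epsilon|\le r_+|D^\top z-\xi|_\infty\quad\text{on }E_1\cap E_2.\tag{2.4}$$

The procedures below take $k$ and $\phi$ as inputs.

### 2.3. Discussion of the composite null

The bounds (2.3) and (2.4) look wasteful. They guard against every error in an $\ell_1$ ball, although the coefficients are exactly sparse. Our main theorem shows that every valid method must guard against almost the same ball.

**Theorem 1.** *Let $N>0$ and $h\in\mathbb R^q$ satisfy $|h|_1\le k/(6\sqrt{N\log k})$. There are random vectors $B^+,B^-\in\mathbb R^q$ with the following properties.*

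*(i) Each has fewer than $k$ nonzero entries, all in the support of $h$.*

*(ii) For every matrix $A$ whose $q$ columns have norm at most $\sqrt N$, and an independent standard normal vector $\epsilon$,*

$$\mathrm{TV}(AB^++\epsilon,\ AB^-+Ah+\epsilon)\le5/k.$$

*(iii) $\mathsf E|B^\pm|_2^2\le k\log k/N+6(\log k)^2|h|_2^2$.*

The bound involves neither the dimensions of $A$ nor the correlations between its columns. The construction puts large but matching random fluctuations under both hypotheses. This is not possible for the simple one-sample null $\beta=0$. It is possible for (1.2), because the common main effects are unknown.

## 3. Global Test

Fix an integer $1\le s\le p$ and $0<\alpha<1$. Put

$$\tau_s=\{2s\log(5p)+2\log(2/\alpha)\}^{1/2}.$$

Let $\|\cdot\|$ be the norm on $\mathbb R^n$ with unit ball $\{u+Xh:|u|_2\le2\tau_s,\ |h|_1\le r_+\}$. Its dual norm is

$$\|z\|_*=2\tau_s|z|_2+r_+|X^\top z|_\infty.$$

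For each set of $s$ columns of $Z$, take a $1/2$-net, in $\|\cdot\|$, of the unit sphere of their span. By the usual volume bound it can be chosen with at most $5^s$ points. For each net point $v$, choose $z$ with $\|z\|_*=z^\top v=1$. Let $\mathcal Z$ collect these weights, and define

$$M_n=\max_{z\in\mathcal Z}|T(z)|,\qquad\Psi_\alpha=I(M_n>1/2).$$

For $s=1$ this is a maximum-type test computed from $p$ convex programs. In general it uses at most $(5p)^s$ weights.

### 3.1. Size and power

**Theorem 2.** *Suppose (C2) holds and $|\beta_2|_0\le k$. Under $H_0$, $\mathsf P(\Psi_\alpha=1)\le\alpha+2/p$. If $|\delta|_0\le s$ and $\Delta(\delta,2r_+)>4\tau_s$, then $\mathsf P(\Psi_\alpha=1)\ge1-\alpha-2/p$.*

Nothing beyond the scaling is assumed about $X_1$, so the first group may be much smaller than $k$.

### 3.2. Optimality for every design

Define the power envelope

$$\Pi(\alpha,\delta)=\sup_\psi\ \inf_{|b|_0\le k}\mathsf E_{(\beta_1,\beta_2)=(b+\delta,b)}\,\psi.$$

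The supremum is over all tests with $\mathsf E_{(b,b)}\psi\le\alpha$ for every $k$-sparse $b$. These tests may depend on $\delta$ and may take any amount of computation.

**Theorem 3.** *For every pair of designs and every $\delta$,*

$$\Pi(\alpha,\delta)\le\mathcal P\{\alpha+5/k,\ \Delta(\delta,r_-)\}.\tag{3.1}$$

*If (C2) holds and $\alpha>2/p$, then also*

$$\Pi(\alpha,\delta)\ge\mathcal P\{\alpha-2/p,\ \Delta(\delta,r_+)\}-2/p.\tag{3.2}$$

The two bounds are the same Gaussian power curve, evaluated at two radii. When $k\to\infty$ and the two distances have the same limit, the asymptotic envelope is determined exactly.

Suppose some level-$\alpha$ test has worst-case power above $\mathcal P(\alpha+5/k,1)$ against an $s$-sparse $\delta$. For $\alpha=0.05$ and large $k$, this benchmark is about $0.26$. Then $\Delta(\delta,r_-)>1$. Now $\Delta(c\delta,cr)=c\Delta(\delta,r)$ for $c>0$, and $\Delta$ is nonincreasing in $r$. Hence $\Psi_\alpha$ detects $c\delta$ for every $c\ge\max(2\Lambda,4\tau_s)$. For $s\le\log p$ and fixed $\alpha$ and $\phi$, one test is thus within $O(\log p)$ of the best test for each such $\delta$.

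**Corollary 1.** *Let $\sigma_*$ be the smallest nonzero singular value of $X$, and let $H$ be the orthogonal projection onto its column space. If $|Z\delta|_2\le\sigma_*r_-/\sqrt p$, then*

$$\Pi(\alpha,\delta)\le\mathcal P\{\alpha+5/k,\ |(I-H)Z\delta|_2\}.$$

*If in addition $X$ has rank $n$, then $\Pi(\alpha,\delta)\le\alpha+5/k$.*

The classical test that projects out all main effects has power $\mathcal P\{\alpha,|(I-H)Z\delta|_2\}$ and uses no sparsity. If $\sigma_*\ge\kappa\sqrt{\max(n,p)}$, the corollary applies whenever

$$|X_1\delta|_2\le\frac{\kappa k}{6\sqrt{\min(n,p)\log k}}.$$

So for every such design, once $k\gg\sqrt{\min(n,p)\log k}$, assuming sparse main effects adds no asymptotic worst-case power against alternatives with $|X_1\delta|_2=O(1)$.

**Remark 1.** For $X$ of rank $n$, the condition on $\sigma_*$ says that the genetic relationship matrix $XX^\top/p$ has eigenvalues at least $\kappa^2$. Matched designs lie at the other extreme. If $X_1=X_2$, then $|(I-H)Z\delta|_2=|X_1\delta|_2/\sqrt2$, and no sparsity is needed. Theorem 3 covers the designs in between.

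## 4. Multiple Testing and General Contrasts

### 4.1. Multiple testing procedure

Let $\xi_j=(e_j^\top,-e_j^\top)^\top$, so that $\delta_j=\xi_j^\top\beta$. Put $\tau=\{2\log(2p/\alpha)\}^{1/2}$.

1. For each $j$, find $z_j$ minimizing $\tau|z|_2+r_+|D^\top z-\xi_j|_\infty$, and call the minimum $w_j$.
2. Compute $\hat\delta_j=\hat\theta(\xi_j,z_j)$.
3. Reject $H_{0,j}$ when $|\hat\delta_j|>w_j$.

### 4.2. Theoretical properties

**Theorem 4.** *(i) Suppose (C1) and (C2) hold and $\beta\in\Theta_k$. With probability at least $1-\alpha-4/p$, the procedure rejects no true null and rejects every $H_{0,j}$ with $|\delta_j|>2w_j$. Moreover,*

$$w_j\le\max(\tau,\Lambda)\,\omega(\xi_j,r_-).$$

*(ii) Let the designs be arbitrary, and fix $j$ and $0<u\le1$. For every test of $H_{0,j}$ with level $\alpha$ over $\Theta_k$, there is $\beta\in\Theta_k$ with $|\delta_j|=u\,\omega(\xi_j,r_-)$ at which the power is at most $\mathcal P(\alpha+5/k,u)$.*

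Among procedures with familywise error control, each threshold $w_j$ is therefore optimal up to $O(\log p)$.

**Remark 2.** Part (i) also bounds the false discovery rate (FDR) by $\alpha+4/p$. Conversely, under $H_0$ the FDR equals the probability of making any rejection. Hence (3.1) and Corollary 1 bound the worst-case probability that an FDR-controlling procedure makes even one discovery. We do not claim that our procedure is optimal for FDR control when signals are numerous.

The same phenomenon holds for all contrasts. Examples are the individual treatment effect $x^\top\delta$ and any linear functional of a single regression vector. Define the minimax error

$$\mathcal R(\xi)=\inf\Big\{\rho>0:\ \text{some }\hat\theta\text{ satisfies }\inf_{\beta\in\Theta_k}\mathsf P_\beta(|\hat\theta-\xi^\top\beta|\le\rho)\ge0.9\Big\}.$$

**Theorem 5.** *For every pair of designs and every $\xi\in\mathbb R^{2p}$,*

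$$\mathcal R(\xi)\ge\omega(\xi,r_-)/16.$$

*If (C1) and (C2) hold, then*

$$\mathcal R(\xi)\le2\,\omega(\xi,r_+)\le2\Lambda\,\omega(\xi,r_-).$$

*The upper bound is attained by $\hat\theta(\xi,z)$, where $z$ solves (2.2) with $r=r_+$.*

**Corollary 2.** *For every pair of designs, fewer than $2n_1$ indices $j$ violate*

$$\omega(\xi_j,r_-)\ge\frac{k}{12\sqrt{nn_1\log k}}.$$

*The same holds for the loadings $(e_j^\top,0)^\top$ of the coefficients of $\beta_1$.*

When $p\gg n$, root-$n_1$ inference for most coordinates therefore requires $k=O(\sqrt{n\log n})$. This remains true even if the investigator is free to choose the design.

**Remark 3.** Theorems 2 and 4(i) use normality only through the bound $\mathsf P(|z^\top\epsilon|>t|z|_2)\le2e^{-t^2/2}$. They hold for sub-Gaussian errors with a known upper bound on the variance proxy, after rescaling.

## 5. Gaussian Designs and the Logarithmic Factor

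For Gaussian designs, a different tuning of the masking construction loses no logarithm. Consider testing $H_0$ against $|\delta|_\infty\ge\rho$ within $\Theta_k$, conditionally on the designs. Let $\rho^*(X_1,X_2)$ be the infimum of the $\rho$ for which some test has worst-case type I and type II errors summing to at most $1/4$.

**Theorem 6.** *Fix $0<\gamma<1/2$ and $c_1>0$. Let all rows be independent, those of $X_d$ being $N(0,\Sigma_d)$ with the eigenvalues of $\Sigma_d$ in $[c_1,1/2]$. Suppose*

$$\min(n_1,n_2)\ge c_1n,\qquad n^{1+\gamma}\le p\le n^{1/\gamma},\qquad k\le\min(p^{1/2-\gamma},\ c_2n/\log p),$$

*where $c_2=c_2(c_1)>0$ is small enough. There are $c,C>0$, depending only on $\gamma$ and $c_1$, such that with probability tending to one,*

$$c\left(\sqrt{\frac{\log p}n}+\frac{k\log p}n\right)\le\rho^*(X_1,X_2)\le C\left(\sqrt{\frac{\log p}n}+\frac{k\log p}n\right).$$

The upper limit $1/2$ on the eigenvalues is only a normalization. In this regime, the rate $\sqrt{\log p/n}$ of Xia, Cai and Cai (2018) is conditionally attainable exactly when $k=O(\sqrt{n/\log p})$. This holds whether or not the covariances are known or equal, and whether or not their inverses are sparse.

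Other designs behave differently, so neither radius in Theorem 5 can be improved in order.

**Proposition 1.** *There are sequences of designs, loadings and sparsities satisfying (C1) and (C2) with a fixed $\phi$ for which:*

*(i) $\mathcal R(\xi)/\omega(\xi,r)\to\infty$ whenever $r/r_+\to0$;*

*(ii) along another such sequence, $\mathcal R(\xi)/\omega(\xi,r)\to0$ whenever $r/r_-\to\infty$.*

## 6. Extension to General Environmental Variables

Let $U_i$ be an exposure of any type, possibly continuous, and let $f_1,\dots,f_K$ be given functions. Consider

$$Y_i=x_i^\top b+\sum_{l=1}^Kf_l(U_i)\,x_i^\top\delta^{(l)}+\epsilon_i.$$

This has the form $Y=Xb+Z\delta+\epsilon$, where $Z$ now has $pK$ columns. It keeps this form if a linear space of main effects of the exposure is projected out.

The proofs of (3.1) and Corollary 1 use nothing about $Z$, so both results hold unchanged. Theorem 2 and (3.2) also hold, with $pK$ in place of $p$ in $\tau_s$. For these, $\hat\beta_2$ is replaced by any estimator of $b$ whose $\ell_1$ error is at most $r_+/2$ with probability $1-2/p$, under both the null and the alternative. Nonparametric dependence on the exposure is not treated here.

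## 7. Proofs

### 7.1. Technical lemmas

Write $\|\mu\|$ for the total variation norm of a signed measure.

**Lemma 1.** *For $a>0$ and an integer $L\ge1$, there is a signed measure $\mu$ on $[-a,a]$ with $\|\mu\|\le L/a$ whose moments $\mu_l=\int t^l\mu(dt)$ satisfy $\mu_1=1$ and $\mu_l=0$ for $l\in\{0,\dots,L\}\setminus\{1\}$.*

*Proof.* Bernstein's inequality gives $|P'(0)|\le(L/a)\max_{[-a,a]}|P|$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, $P\mapsto P'(0)$ extends to $C[-a,a]$ with norm at most $L/a$. The Riesz representation theorem gives $\mu$. ∎

**Lemma 2.** *Let $a>0$, let $L\ge1$ be an integer, and let $|h|_1\le ka/L$. There are random vectors $B^\pm$ with property (i) of Theorem 1 and*

$$\mathsf E|B^\pm|_2^2\le a^2k/2+L^2|h|_2^2/4,$$

*such that the following holds. For every $A$ with columns of norm at most one and $\Gamma=A^\top A$,*

$$\mathrm{TV}(AB^++\epsilon,\ AB^-+Ah+\epsilon)\le2e^{-k/6}+\frac L{2a}\left\{\sum_{l>L}\frac{a^{2l}}{l!}\sum_{i,j}|h_ih_j|\,|\Gamma_{ij}|^{L+1}\right\}^{1/2}.\tag{7.1}$$

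*Proof. Step 1: construction.* Take $\mu$ from Lemma 1. Let $\nu^\pm$ be the sum over $j$ of the images of $(h_j\mu)^\pm$ under $t\mapsto te_j$, where $\pm$ denotes positive and negative parts. Since $\mu_0=0$, both measures have the same mass

$$m=|h|_1\|\mu\|/2\le k/2.$$

Define the compound Poisson laws

$$P^\pm_u=e^{-mu}\sum_{i\ge0}\frac{u^i}{i!}(\nu^\pm)^{*i},\qquad0\le u\le1,$$

and let $\tilde B^\pm$ have law $P_1^\pm$. Thus $\tilde B^\pm$ is a sum of a Poisson$(m)$ number of jumps, each along a coordinate in the support of $h$.

Set $B^\pm=\tilde B^\pm$ if there are fewer than $k$ jumps, and $B^\pm=0$ otherwise. By Markov's inequality, the second case has probability at most $2^{-k}e^m\le e^{-k/6}$. This accounts for the first term in (7.1).

Coordinate $j$ receives a Poisson number of jumps, each of size at most $a$, with mean $m_j\le|h_j|L/(2a)$. Hence $\mathsf E|B^\pm|_2^2\le a^2\sum_j(m_j+m_j^2)$, which gives the moment bound.

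*Step 2: interpolation.* Fix a measurable $\psi$ with values in $[0,1]$, and put $f(x)=\mathsf E\psi(x+\epsilon)$. This function and its first two derivatives are bounded. Define

$$F(u)=\iint f\{Ab+Ab'+(1-u)Ah\}\,P_u^+(db)\,P^-_{1-u}(db').$$

Then $F(1)=\mathsf E\psi(A\tilde B^++\epsilon)$ and $F(0)=\mathsf E\psi(A\tilde B^-+Ah+\epsilon)$.

The series for $P_u^\pm$ is differentiable in total variation norm, with derivative $P_u^\pm*\nu^\pm-mP_u^\pm$. On differentiating $F$, the two terms containing $m$ cancel. Therefore $F'(u)$ is an average over $x$ of

$$g(x)=\sum_jh_j\left\{\int f(x+tA_j)\,\mu(dt)-A_j^\top\nabla f(x)\right\},$$

where $A_j$ is the $j$th column of $A$.

The Gaussian change of measure gives

$$f(x+v)=\mathsf E\big[\psi(x+\epsilon)e^{v^\top\epsilon-|v|_2^2/2}\big],\qquad\nabla f(x)=\mathsf E[\psi(x+\epsilon)\epsilon].$$

Thus $g(x)=\mathsf E[\psi(x+\epsilon)Q]$, where

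$$Q=\sum_jh_jQ_j,\qquad Q_j=\int e^{tA_j^\top\epsilon-t^2|A_j|_2^2/2}\mu(dt)-A_j^\top\epsilon.$$

Because $\mathsf EQ=0$, we may replace $\psi$ by $\psi-1/2$. It follows that

$$|F(1)-F(0)|\le\sup_x|g(x)|\le\tfrac12(\mathsf EQ^2)^{1/2}.\tag{7.2}$$

*Step 3: the second moment.* Elementary Gaussian integrals give

$$\mathsf EQ_iQ_j=\iint e^{tt'\Gamma_{ij}}\mu(dt)\mu(dt')-2\mu_1\Gamma_{ij}+\Gamma_{ij}=\sum_{l>L}\frac{\mu_l^2\,\Gamma_{ij}^l}{l!}.$$

Here $|\mu_l|\le(L/a)a^l$ and $|\Gamma_{ij}|\le1$. Insert these bounds in (7.2) and take the supremum over $\psi$. This gives the second term in (7.1). ∎

The last lemma is the standard Lasso bound, included to fix the constants.

**Lemma 3.** *If (C$d$) holds and $|\beta_d|_0\le k$, then $\mathsf P(E_d)\ge1-2/p$.*

*Proof.* Put $\lambda=4\sqrt{n\log p}$. A union bound gives $|X_d^\top\epsilon_d|_\infty\le\lambda/2$ with probability at least $1-2/p$. Let $h=\hat\beta_d-\beta_d$, and let $S$ be the support of $\beta_d$. On this event, comparing the objective at $\hat\beta_d$ and $\beta_d$ yields

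$$|X_dh|_2^2\le\lambda(3|h_S|_1-|h_{S^c}|_1).$$

So (C$d$) applies and gives $|h_S|_1\le3\lambda k/(n\phi^2)$. Hence $|h|_1\le4|h_S|_1\le r_+/2$. ∎

### 7.2. Proof of Theorem 1

By rescaling, assume $N=1$. Apply Lemma 2 with $L=\lceil4\log k\rceil$ and $a=\sqrt L/e$. Since $L\le4.5\log k$, we have $a/L\ge1/(6\sqrt{\log k})$, so the condition on $h$ holds. Properties (i) and (iii) follow at once.

Using $l!\ge(l/e)^l$,

$$\sum_{l>L}\frac{a^{2l}}{l!}\le\sum_{l>L}e^{-l}\le e^{-L}\le k^{-4}.$$

Also $|\Gamma_{ij}|\le1$ and $L|h|_1/a\le k$. The right side of (7.1) is therefore at most

$$2e^{-k/6}+\frac1{2k}\le\frac{12}{ek}+\frac1{2k}<\frac5k.\qquad∎$$

### 7.3. Proof of Theorem 2

Since $|\mathcal Z|\le(5p)^s$, with probability at least $1-\alpha-2/p$ the event $E_2$ occurs and $|z^\top\epsilon|\le\tau_s|z|_2$ for all $z\in\mathcal Z$. By (2.3), we then have

$$|T(z)-z^\top Z\delta|\le\tfrac12\|z\|_*=\tfrac12\qquad\text{for all }z\in\mathcal Z.$$

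Under $H_0$ the test does not reject on this event.

The condition $\Delta(\delta,2r_+)>4\tau_s$ says that $\|Z\delta\|>2$. If $|\delta|_0\le s$, some net point lies within $1/2$ of $Z\delta/\|Z\delta\|$. Its weight satisfies $z^\top Z\delta\ge\|Z\delta\|/2>1$, so $T(z)>1/2$. ∎

### 7.4. Proofs of Theorem 3 and Corollary 1

Let $h$ attain $\Delta(\delta,r_-)$, and take $B^\pm$ from Theorem 1 with $N=n$. For a level-$\alpha$ test $\psi$, define $\bar\psi(y)=\mathsf E\psi(y+XB^-)$.

The choice $\beta_1=\beta_2=B^+$ is a prior on the null, so $\mathsf E\psi(XB^++\epsilon)\le\alpha$. Theorem 1 gives $\mathsf E\bar\psi(Xh+\epsilon)\le\alpha+5/k$. By the Neyman–Pearson lemma,

$$\mathsf E\bar\psi(Z\delta+\epsilon)\le\mathcal P(\alpha+5/k,\ |Z\delta-Xh|_2).$$

The left side is the average power of $\psi$ under $\beta_2=B^-$ and $\beta_1=B^-+\delta$. This proves (3.1).

If $\Delta(\delta,r_+)=0$, the constant test $\psi=\alpha$ proves (3.2). Otherwise the maximum in (2.1) with $r=r_+$ is attained at a unit vector $z$. Reject when

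$$T(z)>\tfrac12r_+|X^\top z|_\infty-\Phi^{-1}(\alpha-2/p).$$

By (2.3), the size is at most $\alpha$. Under the alternative and on $E_2$, rejection occurs whenever $z^\top\epsilon+\Delta(\delta,r_+)>-\Phi^{-1}(\alpha-2/p)$. This proves (3.2).

For Corollary 1, let $h$ be the solution of $Xh=HZ\delta$ with least $\ell_2$ norm. Then

$$|h|_1\le\sqrt p\,|h|_2\le\sqrt p\,|Z\delta|_2/\sigma_*\le r_-.$$

Hence $\Delta(\delta,r_-)=|(I-H)Z\delta|_2$, and (3.1) applies. ∎

### 7.5. Proof of Theorem 4

By (2.4) and a union bound, $|\hat\delta_j-\delta_j|\le w_j$ for all $j$ with probability at least $1-\alpha-4/p$. To bound $w_j$, evaluate its objective at the minimizer in (2.2) for $r=r_-$. This proves (i).

For (ii), let $h$ be $u$ times a maximizer for $\omega(\xi_j,r_-)$. Write $h=h'+h''$, where $h'$ keeps coordinates $j$ and $p+j$. Apply Theorem 1 to $h''$, with $N=n$ and $A=D$.

Then $\beta=B^+$ is a prior on $\Theta_k$ with $\delta_j=0$. Likewise $\beta=B^--h'$ is a prior on $\Theta_k$ with $|\delta_j|=u\,\omega(\xi_j,r_-)$.

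For a level-$\alpha$ test $\psi$, put $\bar\psi(y)=\mathsf E\psi(y+DB^-)$. Theorem 1 gives $\mathsf E\bar\psi(Dh''+\epsilon)\le\alpha+5/k$. The means $Dh''$ and $-Dh'$ are $|Dh|_2\le u$ apart. The average power $\mathsf E\bar\psi(-Dh'+\epsilon)$ is therefore at most $\mathcal P(\alpha+5/k,u)$. ∎

### 7.6. Proofs of Theorem 5 and Corollary 2

The first upper bound follows from (2.4), since $2\Phi(-2)+4/p<0.1$. The second follows from the minimization formula in (2.2), since $\Lambda\ge1$.

For the lower bound, suppose $\hat\theta$ has error at most $\rho>0$ with probability at least $0.9$ throughout $\Theta_k$. The data laws at $\beta=0$ and $\beta=e_j/\sqrt n$ are within $2\Phi(1/2)-1<0.4$ in total variation. If $|\xi^\top e_j|/\sqrt n>2\rho$, the event $|\hat\theta|\le\rho$ would separate them by $0.8$. Hence $|\xi|_\infty\le2\rho\sqrt n$.

The contrast is random under the masking priors. We handle this by appending it to the design as an extra row:

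$$A=\begin{pmatrix}D\\\xi^\top/(2\rho)\end{pmatrix}.$$

The columns of $A$ have norm at most $\sqrt{2n}$. Let $h$ be half a maximizer for $\omega(\xi,r_-)$. Then

$$|h|_1\le r_-/2,\qquad|Dh|_2\le1/2,\qquad u:=\frac{\xi^\top h}{2\rho}=\frac{\omega(\xi,r_-)}{4\rho}.$$

Apply Theorem 1 with $N=2n$, and let $\zeta$ be an independent $N(0,1)$ variable. Let $\mathsf P^+$ and $\mathsf P^-$ be the laws of

$$\left(DB^++\epsilon,\ \frac{\xi^\top B^+}{2\rho}+\zeta\right)\quad\text{and}\quad\left(DB^-+\epsilon,\ \frac{\xi^\top B^-}{2\rho}+u+\zeta\right).$$

The second law omits the shift $Dh$, which costs at most $2\Phi(1/4)-1<0.2$ in total variation. Therefore

$$\mathrm{TV}(\mathsf P^+,\mathsf P^-)<5/12+0.2<0.62.$$

Consider $W(y,w)=w-\hat\theta(y)/(2\rho)$. Since $B^\pm\in\Theta_k$, we have $|W-\zeta|\le1/2$ with probability at least $0.9$ under the first construction. Under the second, $|W-u-\zeta|\le1/2$ with probability at least $0.9$. If $u\ge4$, then

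$$\mathsf P^+(W>2)\le0.1+\Phi(-1.5)<0.17,\qquad\mathsf P^-(W>2)>0.83.$$

This contradicts the total variation bound. So $u<4$, that is, $\rho>\omega(\xi,r_-)/16$.

Corollary 2 uses the rank argument behind the bound of Welch (1974). By (2.2), for either loading,

$$\omega\ge r_-\min_{z\in\mathbb R^{n_1}}|X_1^\top z-e_j|_\infty.$$

Suppose a set $J$ of $2n_1$ indices admits vectors $z_j$ with $|X_1^\top z_j-e_j|_\infty<1/(2\sqrt{n_1})$. Let $G=(e_i^\top X_1^\top z_j)_{i,j\in J}$. The squared Frobenius norm of $G-I$ is then less than $n_1$.

But $G$ has rank at most $n_1$, so $G-I$ acts as $-I$ on a subspace of dimension at least $n_1$. Its squared Frobenius norm is therefore at least $n_1$, a contradiction. ∎

### 7.7. Proof of Theorem 6

Constants below depend only on $\gamma$ and $c_1$. Put $\hat\Sigma_d=X_d^\top X_d/n_d$ and $\Omega_d=\Sigma_d^{-1}$. Apply Bernstein's tail inequality to products of Gaussian variables and take a union bound. With probability tending to one, all entries of

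$$\hat\Sigma_d-\Sigma_d,\qquad\hat\Sigma_d\Omega_d-I,\qquad\Omega_d\hat\Sigma_d\Omega_d-\Omega_d\tag{7.3}$$

are at most $C\sqrt{\log p/n}$ in absolute value. We work on this event. In particular, the columns of $X$ have norm at most $\sqrt n$ for large $n$.

*Upper bound.* Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-cn_d}$,

$$\frac{|X_dh|_2}{\sqrt{n_d}}\ge\frac14|\Sigma_d^{1/2}h|_2-9\max_j(\Sigma_d)_{jj}^{1/2}\sqrt{\frac{\log p}{n_d}}\,|h|_1\quad\text{for all }h.$$

On the cone in (C$d$), $|h|_1\le4|h_S|_1$ and $|h|_2\ge|h_S|_1/\sqrt k$. So (C1) and (C2) hold with a fixed $\phi$ when $c_2$ is small.

Let $z$ stack $X_1\Omega_1e_j/n_1$ and $-X_2\Omega_2e_j/n_2$. By (7.3),

$$|z|_2\le C/\sqrt n,\qquad|D^\top z-\xi_j|_\infty\le C\sqrt{\log p/n}.\tag{7.4}$$

With $\alpha=0.05$, this gives $w_j\le C(\sqrt{\log p/n}+k\log p/n)$ for all $j$. Reject $H_0$ when any $H_{0,j}$ is rejected, and apply Theorem 4(i).

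*Lower bound, first term.* Take $\beta_2=0$ and $\beta_1=\rho e_J$, where $J$ is uniform on $\{1,\dots,p\}$ and $\rho^2=\log p/(2n)$. The chi-square divergence of this mixture from the law at $\beta=0$ is

$$p^{-2}\sum_{i,j}\exp\{\rho^2(X_1^\top X_1)_{ij}\}-1.$$

Each row of $\Sigma_1$ has at most $(\log p)^4$ entries exceeding $(\log p)^{-2}$ in absolute value. These pairs contribute at most $p^{-1/2}(\log p)^4$. For all other pairs the exponential is $1+o(1)$ uniformly, by (7.3). The divergence tends to zero, so $\rho^*\ge\rho$.

*Lower bound, second term.* We may assume $k\ge\sqrt{n/\log p}$, since otherwise the first term dominates. Put $m=\lceil p^{1-\gamma/2}\rceil$, so that $m\ge n^{1+\gamma/4}$. Define

$$\mathcal H=\{h\in\mathbb R^p:|h|_1\le1,\ |h|_\infty\le1/m\},\qquad V(x)=\max_{h\in\mathcal H}x^\top h.$$

Thus $V(x)$ is the average of the $m$ largest $|x_j|$. It is convex and $m^{-1/2}$-Lipschitz. We first prove a version of Gluskin's (1989) inclusion: with probability tending to one,

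$$X\mathcal H\supset\{v\in\mathbb R^n:|v|_2\le c\sqrt{\log p}\}.\tag{7.5}$$

For a fixed unit vector $z$, the vector $X^\top z$ is centered Gaussian with covariance between $c_1I$ and $I$. Jensen's inequality gives $\mathsf EV(X^\top z)\ge\sqrt{c_1}\,\mathsf EV(g)$, where $g\sim N(0,I_p)$. Taking the largest coordinate in each of $m$ disjoint blocks of size $\lfloor p/m\rfloor$ shows that $\mathsf EV(g)\ge c\sqrt{\log p}$.

By Gaussian concentration, $V(X^\top z)$ falls more than one below its mean with probability at most $e^{-m/2}$. Take a union bound over a $1/p$-net of the unit sphere. The net has at most $(3p)^n=e^{o(m)}$ points. Since $V\le|\cdot|_\infty$, passing from the net to the sphere costs at most $\sqrt n/p$. So $V(X^\top z)\ge c\sqrt{\log p}$ for all unit $z$. This is (7.5), because $z\mapsto V(X^\top z)$ is the support function of $X\mathcal H$.

Now set

$$A=X/\sqrt n,\qquad L=\lceil2/\gamma\rceil,\qquad a=\sqrt{\gamma\log p}.$$

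By (7.5) and $|Ze_1|_2\le\sqrt n$, there is $h\in(ka/L)\mathcal H$ with $Ah=\rho Ze_1$, where $\rho=c'k\log p/n$. The rows of $(n_1\Sigma_1+n_2\Sigma_2)/n$ have $\ell_2$ norm at most one. Hence (7.3) gives, for $\Gamma=A^\top A$,

$$\max_i\sum_j|\Gamma_{ij}|^{L+1}\le C+Cp(\log p/n)^{(L+1)/2}\le C'.$$

The double sum in (7.1) is therefore at most $C'|h|_1|h|_\infty\le C'(ka/L)^2/m$. The series there is at most $e^{a^2}=p^\gamma$. Lemma 2 gives

$$\mathrm{TV}(AB^++\epsilon,\ AB^-+\rho Ze_1+\epsilon)\le2e^{-k/6}+Ck\sqrt{p^\gamma/m}\le2e^{-k/6}+Cp^{-\gamma/4}\to0.\tag{7.6}$$

The first law arises from the null prior $\beta_1=\beta_2=B^+/\sqrt n$. The second arises from $\beta_2=B^-/\sqrt n$ and $\delta=\rho e_1$. Both priors are supported in $\Theta_k$, so $\rho^*\ge\rho$. ∎

### 7.8. Proof of Proposition 1

For (i), use the designs of Theorem 6 with $\gamma=1/5$, $p=n^2$, $k=\lceil\sqrt n\rceil$ and $\xi=\xi_1$. By (7.6), $\mathcal R(\xi_1)\ge ck\log p/n$. By (7.4),

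$$\omega(\xi_1,r)\le C\big(n^{-1/2}+r\sqrt{\log p/n}\big),$$

which is $o(k\log p/n)$ when $r=o(r_+)$.

For (ii), let $n_1=n_2=m$, $X_1=X_2=(\mathbf 1,\sqrt m\,I_m)$ and $k=\lfloor m^{3/4}\rfloor$. Let the target $\theta$ be the first entry of $\beta_1$.

To check compatibility, take $h=(h_1,b)$ in the cone and put $v=X_1h/\sqrt m=h_1\mathbf 1/\sqrt m+b$. Then

$$|h_1|\le4|h_S|_1/\sqrt m+|v|_2,\qquad|h_S|_1\le\sqrt k\,|v|_2+(1+k/\sqrt m)|h_1|.$$

Since $k=o(m)$, these give $|h_S|_1\le C\sqrt k\,|v|_2$, as required.

The vector $(1,-\mathbf 1/\sqrt m)$ lies in the kernel of $X_1$ and has $\ell_1$ norm at most $2\sqrt m$. Hence $\omega(\xi,r)\ge r/(2\sqrt m)$.

The entries $y_1,\dots,y_m$ of $Y_1$ are independent unit-variance normals, and all but at most $k$ have mean $\theta$. Following the characteristic function approach of Cai and Jin (2010) and Kotekal and Gao (2024), put

$$w=\sqrt{\log(k^2/m)},\qquad\hat F=e^{w^2/2}\,m^{-1}\sum_{l=1}^me^{\mathrm iwy_l}.$$

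Then $|\mathsf E\hat F-e^{\mathrm iw\theta}|\le2k/m$ and $\mathsf E|\hat F-\mathsf E\hat F|^2\le k^2/m^2$. The sample median $\tilde\theta$ has error $O_{\mathsf P}(k/m)=o_{\mathsf P}(1/w)$, uniformly over $\Theta_k$. So

$$\tilde\theta+w^{-1}\arg\big(\hat Fe^{-\mathrm iw\tilde\theta}\big)$$

has error $O_{\mathsf P}\{k/(mw)\}$ uniformly. Thus $\mathcal R(\xi)\le Ck/(m\sqrt{\log m})\le C'r_-/\sqrt m$, which proves (ii). ∎
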